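\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}

\begin{document}

\title{The limit law of the ground state energy\\ of the negative Hopfield model at low load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the ground state energy $\xi_n=\min\|Hx\|_2$ of the negative Hopfield form, where $H$ is an $m\times n$ standard Gaussian matrix and $x\in\{\pm1/\sqrt n\}^n$. We determine its limit law whenever the load $m/n$ tends to zero, however slowly. The rescaled energies of the deepest valleys converge to a Poisson process, and $(\xi_n/u)^m$ converges to a standard exponential variable for a deterministic $u$. Consequently, at a fixed load $\alpha\le\alpha_0(\epsilon)$ the extensive quantity $\xi_n^2$ is within Kolmogorov distance $\epsilon$ of a Gumbel law whose width does not grow with $n$. We also show that the centering predicted by the random energy model is correct below $m=(\ln4)\,n/\ln\ln n$ and incorrect above it. Above this point the valleys have an internal structure that we do not solve. Instead, we prove a zero-temperature comparison theorem which shows that two distant valleys, built from the same matrix, decouple up to a factor $1+o(1)$.

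\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield models; ground-state energy; extremal process; Gaussian comparison}.

\section{Introduction}

Let $H$ be an $m\times n$ matrix of i.i.d. standard normals, whose rows are the stored patterns, and let $\alpha=m/n$ be the load. The ground state energy of the negative Hopfield form of Stojnic \cite{Sto13} is
\begin{equation}
\xi_n=\min_{x\in\Sigma}\xi(x),\qquad \xi(x)=\|Hx\|_2,\qquad \Sigma=\Big\{-\frac1{\sqrt n},\frac1{\sqrt n}\Big\}^n .
\end{equation}
In \cite{Sto13}, $\xi_n/\sqrt n$ was asymptotically bounded from below by $\sqrt\alpha-\sqrt{2/\pi}$, and from above by the value of a greedy algorithm. Sharper bounds and numerical evaluations followed \cite{StoLift,StoCLuP}. Variational formulas for the leading order have recently appeared for the positive form \cite{ABCHIM,CCM} and for orthogonally invariant Ising models \cite{OAI}. Here we ask for the distribution of $\xi_n$.

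Gaussian concentration locates $\xi_n^2$ within $O(\sqrt n)$. Much more is known for bounded $m$. The case $m=1$ is number partitioning, where the low energies form a Poisson process, as in the random energy model \cite{BCP,BFM,BCMN}. The law of the minimum for fixed $m$ was found in \cite{Cos}. For growing $m$, the precise results concern the $\ell_\infty$ norm: the leading order for $m=o(n)$ \cite{TMR}, and the critical window of the symmetric perceptron \cite{Alt,SS}. Among spin glasses, a Gumbel law is known for the spherical pure $p$-spin model \cite{SZ}.

These results rest on moment computations for configurations or for critical points. For the Euclidean norm, counting configurations fails once $m$ is close to linear in $n$. A low configuration then has many soft spins, which can be flipped at almost no cost and which interact with one another. Finding the bottom of a single valley becomes a spin glass problem of its own, on as many as $n^{1-o(1)}$ spins. (Compare \cite{ACZ}, where Ising $p$-spin models are shown to have infinitely many levels of symmetry breaking at zero temperature.) Moreover, the internal problems of all the valleys are built from the same $H$. We show that the Poisson law survives nevertheless.

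Call $x\in\Sigma$ a \emph{bottom} if $\xi(x)<\xi(x')$ for all $x'\ne x$ with $x\cdot x'\ge1/2$. The ground state is almost surely a bottom. In all counts, $x$ and $-x$ are counted once. Define $u_0\le u$ by
\begin{equation}
E\,\#\{x:\ \xi(x)\le u_0\}=1,\qquad E\,\#\{\text{bottoms } x:\ \xi(x)\le u\}=1.
\end{equation}
The first number is the centering of the random energy model. It is a quantile of the chi distribution, and $u_0=(1+o(1))\sqrt2\,\Gamma(\frac m2+1)^{1/m}2^{-(n-1)/m}$ as $\alpha\to0$. We call $(\xi(x)/u)^m$ the \emph{level} of $x$.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and let $\alpha=m/n\to0$ at any rate.
\begin{enumerate}
\item The levels of the bottoms converge in distribution to a Poisson process of unit intensity on $[0,\infty)$. In particular, $P((\xi_n/u)^m>y)\to e^{-y}$ for all $y\ge0$.
\item For an absolute constant $c>0$, one has $0\le m\ln(u/u_0)\le n\exp(-c\alpha4^{1/\alpha})+o(1)$.
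\item Fix $\epsilon>0$. If $m\le(\ln4-\epsilon)n/\ln\ln n$, then $(u/u_0)^m\to1$, and part 1 also holds for the levels of all configurations. If $m\ge(\ln4+\epsilon)n/\ln\ln n$, then $(u/u_0)^m\to\infty$.
\end{enumerate}
\end{theorem}

Since no rate is assumed, the theorem reaches into the proportional regime of \cite{Sto13}.

\begin{corollary}\label{cor}
For every $\epsilon>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha\le\alpha_0$ and $m=\lfloor\alpha n\rfloor$,
\[
\limsup_{n\to\infty}\ \sup_{t}\Big|P\Big(\xi_n^2>u^2+\frac{2u^2}{m}\,t\Big)-\exp(-e^t)\Big|\le\epsilon .
\]
The width $2u^2/m$ is within an absolute constant factor of $4^{-1/\alpha}$.
\end{corollary}

Thus $\xi_n^2$, which is of order $n$, lies in a window of bounded length with probability close to one. We know of no earlier result of this kind for a mean-field Ising spin glass with a quadratic Hamiltonian.

The main step is Theorem \ref{thm:comp}. The cross-covariance of two valleys is a product of two overlaps and has no sign, so the inequalities of Slepian and Gordon used in \cite{Sto13} do not apply. We follow Guerra and Toninelli \cite{GT} and Lata{\l}a (see \cite[Section 1.4]{Tal}) in adding a quadratic coupling that decreases along an interpolation. Their argument needs high temperature. The new point is that it can be run at zero temperature, by exchanging the partners in two replicas of the coupled pair and then integrating by parts in the external fields. The passage from two moments to the Poisson law borrows the idea of perturbing the disorder from \cite{SZ} and that of a final thinning from \cite{SS}.

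The paper is organized as follows. Section \ref{sec:one} treats a single valley. Section \ref{sec:comp} proves the comparison theorem, and Section \ref{sec:two} uses it to count pairs of valleys. Section \ref{sec:law} proves Theorem \ref{thm:main} and Corollary \ref{cor}, and Section \ref{sec:conc} concludes.

\section{Negative Hopfield form: a single valley}\label{sec:one}

We first recall three known results.

\begin{theorem}[\cite{Pre}]\label{thm:pre}
The marginals of a log-concave function are log-concave.
\end{theorem}

\begin{theorem}[\cite{Kal}]\label{thm:kal}
Point processes $N_k$ on $[0,\infty)$ converge to the unit Poisson process if $EN_k(B)\to|B|$ and $P(N_k(B)=0)\to e^{-|B|}$ for every finite union $B$ of bounded intervals.
\end{theorem}

\begin{theorem}[a form of the Sudakov--Fernique inequality]\label{thm:sf}
Let $(X_i)$ and $(Y_i)$ be centered Gaussian vectors with $a_i=EY_i^2-EX_i^2\ge0$ and $a_{ij}=E(Y_i-Y_j)^2-E(X_i-X_j)^2\ge0$. Then $Ee^{\max(X_i+h_i)}\le Ee^{\max(Y_i+h_i)}$ for all constants $h_i$.
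\end{theorem}

\noindent To see the last one, replace $\max$ by $b^{-1}\ln\sum_i e^{b(\cdot)}$ with $b\ge1$. The derivative along the usual interpolation is then a positive combination of the $a_i$ and the $(b-1)a_{ij}$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The fraction of coordinates in which $x$ and $x'$ differ is $d(x,x')$, and $B(x,t)=\{x':d(x,x')\le t\}$. All limits are taken as $\alpha\to0$. Put
\[
\kappa=2^{-1/\alpha},\qquad\lambda=\exp(\alpha^{-3/2}),\qquad\delta=\exp(-\alpha^{-2}),\qquad r=2\sqrt\delta .
\]
Then $u_0\asymp\kappa\sqrt m$. The letters $C,c$ denote positive constants, $K$ denotes a quantity at most $e^{C/\alpha}$, and $\Lambda$ denotes a quantity at most $\lambda^C$. All of them may change from line to line. Note that $K\le\lambda^{o(1)}$ and $\Lambda\le r^{-o(1)}$.

After passing to a subsequence, we are in one of two regimes.
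\begin{itemize}
\item \emph{Sparse:} $\alpha\kappa^{-2}/\ln n\to\infty$.
\item \emph{Dense:} $\alpha\kappa^{-2}=O(\ln n)$. Here $1/\kappa\le\ln n$ eventually, so $\alpha,\kappa,\delta$ and $r$ are all $n^{-o(1)}$.
\end{itemize}

\subsection{Valleys are steep}

In the sparse regime, call $x$ \emph{steep} if $\xi(x')>\xi(x)$ whenever $0<d(x,x')\le0.3$. In the dense regime, call $x$ steep if $\xi(x')^2\ge\xi(x)^2+m\delta/100$ whenever $\delta/3\le d(x,x')\le0.3$. A steep $x$ is itself a bottom in the sparse regime. In the dense regime, the minimizer of $\xi$ on $B(x,\delta/3)$ is a bottom.

\begin{lemma}\label{lem:steep}
Fix $C_0$. Uniformly in $s\le C_0u_0$, the probability that $x$ is not steep given $\xi(x)=s$ is $o(1)$. In the dense regime it is at most $e^{-\delta n/\kappa}$.
\end{lemma}

\begin{proof}
Let $d=d(x,x')$ and $q=1-2d$. Given $Hx$, the vector $Hx'$ is normal with mean $qHx$ and covariance $(1-q^2)I$. Put $t=m/(20C_0u_0)^2\asymp\kappa^{-2}$ and $\zeta=2t(1-q^2)\asymp d/\kappa^2$. Then
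\[
Ee^{-t(\xi(x')^2-s^2)}=(1+\zeta)^{-m/2}\exp\Big(ts^2\,\frac{\zeta+1-q^2}{1+\zeta}\Big)\le(1+\zeta)^{-0.495m}.
\]
Hence $\xi(x')^2-s^2\ge\frac{m}{200t}\ln(1+\zeta)$, except with probability $(1+\zeta)^{-0.49m}$. This gap is large enough in both regimes.

Let $d_0=1/n$ in the sparse regime and $d_0=\delta/3$ in the dense one, so that $\ln(e/d_0)=o(\alpha\kappa^{-2})$. There are at most $e^{nh(d)}$ points at distance $d$, where $h$ is the binary entropy. We claim that $h(d)\le0.48\,\alpha\ln(1+\zeta)$ on $[d_0,0.3]$. For $d\ge\kappa^{0.1}$, this holds because $h(0.3)<0.48\cdot1.9\ln2$. For $\kappa^2\le d\le\kappa^{0.1}$, it holds because $h(d)=o(\alpha)$. For $d\le\kappa^2$, it holds because $h(d)\le d\ln(e/d_0)$.

The total failure probability is therefore at most $n(1+cd_0/\kappa^2)^{-m/100}$. In the dense regime this is at most $e^{-\delta n/\kappa}$. In the sparse regime $m\ln(1+cd_0/\kappa^2)\gg\ln n$. Indeed, this quantity is at least $c\min(m,\alpha\kappa^{-2})$, and it is at least $cn/\ln^2n$ if $m\le\ln^2n$.
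\end{proof}

\subsection{Lower-bounding the ground state energy}

Let $\chi$ be the density of $\xi(x)$, and let $p(s)=P(x\text{ is a bottom}\mid\xi(x)=s)$. The energies of the bottoms have intensity $\nu(s)=2^{n-1}\chi(s)p(s)$. In the sparse regime $p\to1$ uniformly on $[0,C_0u_0]$, by Lemma \ref{lem:steep}.

In the dense regime, write each $x'\in B(x,\delta)$ as $x'=qx+v$ with $v\perp x$, and let $T$ be the set of these $v$. Then
\begin{equation}\label{eq:T}
q=\sqrt{1-|v|^2},\quad|v|\le r,\quad\|v\|_\infty\le\frac2{\sqrt n},\quad\|v\|_1=\sqrt n|v|^2,\quad\#T\le e^{2\delta n/\alpha^2}.
\end{equation}
We cannot compute $p$, but the following regularity will be enough.

\begin{lemma}\label{lem:p}
In the dense regime, $p=(1+o(1))\tilde p$ uniformly on $[u_0/4,8u_0]$, where $\ln\tilde p(s)-s^2/2$ is concave and
\[
1\ge\tilde p(s)\ge(1-o(1))\exp(-ne^{-c\alpha/\kappa^2})\ge e^{-2\delta n}.
\]
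\end{lemma}

\begin{proof}
Rotate the rows so that $Hx=se_1$. Then $\xi(x')^2=(qs+z\cdot v)^2+|Gv|^2$, where $z\in R^n$ and $G\in R^{(m-1)\times n}$ are independent and standard Gaussian. Note that $r\sqrt n=o(s)$. So when $|z|,\|G\|\le2\sqrt n$, the point $x$ minimizes $\xi$ on $B(x,\delta)$ exactly when $z$ lies in the polyhedron
\begin{equation}\label{eq:K}
\cK=\{z:\ -z\cdot v\le c_v\ \text{ for all }v\in T\setminus\{0\}\},\qquad c_v=qs-\sqrt{s^2-|Gv|^2}.
\end{equation}
Let $f(s,G)=\ln P_z(\cK)$, defined on the convex set $[u_0/4,8u_0]\times\{\|G\|\le2\sqrt n\}$. By Lemma \ref{lem:steep},
\[
p(s)=E(e^{f};\,\|G\|\le2\sqrt n)+O(e^{-\delta n/\kappa}).
\]

Call $G$ good if $\|G\|\le2\sqrt n$ and $|Gv|^2\ge m|v|^2/2$ for all $v\in T$. By (\ref{eq:T}) and a union bound, this fails with probability at most $e^{-cm}$. For good $G$ we have $c_v\ge m|v|^2/(5s)$, so $\cK$ contains the cube $\|z\|_\infty\le m/(5s\sqrt n)$. Therefore $f\ge-ne^{-c\alpha/\kappa^2}\ge-\delta n$.

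By Theorem \ref{thm:pre}, $\ln P_z(\cK)$ is a concave nondecreasing function of the vector $(c_v)$. Let $(\ell_v)$, with $\ell_v\geq0$, be a supergradient at a good point. The Cauchy--Schwarz inequality gives $P_z(\cK)^2\le e^{Cr^2n}P_z((1-r)\cK)$, and hence
\[
r\sum_v\ell_vc_v\le\ln P_z(\cK)-\ln P_z((1-r)\cK)\le Cr^2n .
\]
Thus $\sum_v\ell_v|v|^2\le Kr\sqrt n$. On the whole domain, the Hessian of $c_v$ in $(s,G)$ has operator norm at most $K|v|^2/\sqrt n$. Since $Kr\to0$, each good point has a global majorant of $f$ that touches $f$ there and equals $(s^2+|G|^2)/2$ plus an affine function.

Let $\tilde f$ be the infimum of these majorants and of $0$. Then $\tilde f=f$ at good points, $\tilde f\le0$, and $\tilde f-(s^2+|G|^2)/2$ is concave. Take $\tilde p(s)=E(e^{\tilde f};\|G\|\le2\sqrt n)$ and apply Theorem \ref{thm:pre} again.
\end{proof}

Call $x$ \emph{regular} if it is steep and $\|H\|\le2\sqrt n$. The next lemma collects what we need about one valley. In particular, it gives $P((\xi_n/u)^m\le y)\le y+o(1)$.

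\begin{lemma}\label{lem:first}
In both regimes, $u\in[u_0,2u_0]$ and the following hold.
\begin{enumerate}
\item[(a)] The intensity of the levels of the bottoms tends to $1$, locally uniformly on $(0,\infty)$, and its integral over $[0,y]$ tends to $y$. In particular, $\nu(u)=(1+o(1))m/u$.
\item[(b)] $m\ln(u/u_0)=(1+o(1))\ln(1/p(u))+o(1)$.
\item[(c)] For fixed $y$, the expected number of irregular configurations of level at most $y$ tends to $0$.
\item[(d)] In the dense regime there is $\beta=(1+o(1))m/u$ such that $\nu(s)\le(1+o(1))\nu(u)e^{\beta(s-u)}$ on $[u_0/4,8u_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\le Cu_0$, doubling $s$ multiplies $P(\xi(x)\le s)$ by $(2-o(1))^m$. With the lower bounds on $p$, this gives $u\le2u_0$.

In the variable $y=(s/u)^m$, the intensity is proportional to $e^{-s^2/2}p(s)$, and $|s^2-u^2|\le C\kappa^2|\ln y|$. In the dense regime, the energies below $u_0/2$ have total intensity $o(1)$. On $[u_0/2,4u_0]$, comparing $\ln\tilde p(s)$ with $\ln\tilde p(s\pm r\sqrt n)$ in Lemma \ref{lem:p} shows that the slopes of $\ln\tilde p$ are at most $r\sqrt n=o(m/u)$ in absolute value. So in both regimes the intensity is $(1+o(1))c_ny^{o(1)}$ for some $c_n$, and the definition of $u$ forces $c_n\to1$. This proves (a).

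The same argument with $p\equiv1$ gives $2^{n-1}\chi(u_0)=(1+o(1))m/u_0$. Comparing this with $\nu(u)$ gives (b). By (b), the expected number of configurations of level at most $y$ is $O(1)$ in the sparse regime and $O(e^{3\delta n})$ in the dense one. Part (c) now follows from Lemma \ref{lem:steep} and from $P(\|H\|>2\sqrt n\mid\xi(x)=s)\le e^{-cn}$. For (d), let $\beta$ be a supergradient at $u$ of the concave function $\ln(\chi\tilde p)$.
\end{proof}

\section{Comparing two valleys with two independent valleys}\label{sec:comp}

This section concerns the dense regime. Fix $\sigma\in\Sigma$ and let $T$ be its set (\ref{eq:T}). Let $z\in R^n$ and $G\in R^{(m-2)\times n}$ be independent and standard Gaussian. A \emph{local system} is a pair of functions on $T$ of the form
\[
\Psi(v)=n\psi\Big(\frac{z\cdot v}{\sqrt n},\frac{|Gv|^2}n,|v|^2\Big),\qquad
\Theta(v)=n\theta\Big(\frac{z\cdot v}{\sqrt n},\frac{|Gv|^2}n,|v|^2\Big)+\theta_v .
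\]
Here $\psi,\theta\in C^2(R^3)$ have first and second derivatives bounded by $K$, $|\partial_1\psi|\ge1$, and the $\theta_v$ are arbitrary constants. We write $\psi_i=\partial_i\psi$ and put
\[
Z=\sum_{v\in T}e^{\Theta(v)},\qquad F=Z^{-1}\exp\max_{v\in T}\Psi(v).
\]
In the application, the maximum will locate the bottom of the valley of $\sigma$. The division by $Z$ will ensure that each valley is counted once.

Let $D$ be a uniformly random diagonal sign matrix, and put $\tau=D\sigma$ and $\rho=\sigma\cdot\tau$. A second local system, marked by primes, is indexed by $DT$ and built from $z'$ and $G'$. The constant it attaches to $Dv$ does not depend on $D$, so neither does the law of $F'$. We write $\tilde E$ for the average over independent $\tilde v,\tilde v'$ drawn with probabilities $e^{\Theta}/Z$ and $e^{\Theta'}/Z'$.

Define two bilinear overlaps by
\[
w^j(a,a')=\sqrt{\lambda n}\;a\cdot Q_ja',\qquad Q_1=I,\quad Q_2=G^TG'/n .
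\]
Let $a\in\{\sigma,z/\sqrt n,v,\tilde v\}$ and $a'\in\{\tau,z'/\sqrt n,v',\tilde v'\}$, where at least one of $a,a'$ is among $v,\tilde v,v',\tilde v'$. This gives $12$ pairs. We collect their overlaps in a vector $w\in R^{24}$.

\begin{theorem}\label{thm:comp}
Let $z,z',G,D$ be independent, let $G'=G$, and let $\Omega=\{|z|,|z'|,\|G\|\le3\sqrt n\}$. If $\epsilon=o(1)$, then, uniformly over local systems,
\[
E\Big[\frac{1_\Omega\,e^{\epsilon n\rho^2}}{ZZ'}\,\tilde E\exp\max_{v,v'}\big(\Psi(v)+\Psi'(v')+|w|^2\big)\Big]\le(1+o(1))\,EF\;EF' .
\]
\end{theorem}

The proof occupies the rest of the section.

\subsection{The interpolation}

Fix $D$. Let the corresponding entries of $G$ and $G'$ have correlation $t\in[0,1]$, and let $g\in R^{24}$ be an independent standard Gaussian vector. For $\omega=(v,v')$, $k=2-t$ and $b\ge1$, put
\[
\cH(\omega)=\Psi(v)+\Psi'(v')+k|w|^2+g\cdot w,\qquad X=\frac1b\ln\sum_\omega e^{b\cH(\omega)},\qquad\Phi(t)=E\Big[\frac{\mathcal C}{ZZ'}\,\tilde Ee^X\Big].
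\]
The cutoff $\mathcal C$ is a product of smooth, rotation invariant, $[0,1]$-valued functions of $z,z',G,G'$ and $g$, with bounded gradients. It equals $1$ when $|z|,|z'|,\|G\|,\|G'\|\le3\sqrt n$ and $|g|\le r^{1/4}\sqrt n$. It vanishes when one of these bounds is exceeded by a factor $4/3$. All estimates below are uniform in $b$.

On the support of $\mathcal C$, the logarithm of $\tilde Ee^X/(ZZ')$ oscillates by at most $\Lambda rn$. The gradient of $\mathcal C$ is supported on an event of probability at most $e^{-c\sqrt r n}$. Each term below in which $\mathcal C$ is differentiated contains at most first derivatives of $X$, and is therefore $O(n^{-10})\Phi$. Such terms are absorbed by all our bounds, and we omit them.

Let $\langle\cdot\rangle$ be the average over independent replicas $\omega_1,\omega_2$ drawn with weights $e^{b\cH}$. For a function $f$ of $\omega$, put $\Delta f=f(\omega_1)-f(\omega_2)$ and $\bar f=(f(\omega_1)+f(\omega_2))/2$. Define
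\[
\bE[\,\cdot\,]=E\Big[\frac{\mathcal C}{ZZ'}\,\tilde E\,e^X\langle\cdot\rangle\Big],\qquad\bD[\,\cdot\,]=\frac b2\,\bE[\,\cdot\,].
\]
The factor $b$ in $\bD$ is the difficulty at zero temperature. We also put
\[
J=2kw+g,\qquad M=(1+|w|^2+|g|^2)^{1/2},\qquad M_*=M(\omega_1)+M(\omega_2),\qquad\cN=\bE M^2 .
\]
Let $\nabla$ be the gradient in any one of $z,z',G,G'$. On the support of $\mathcal C$,
\begin{equation}\label{eq:size}
\begin{gathered}
|\Delta\omega|\le4r,\qquad|\Delta\psi_i|\le K|\Delta\omega|,\qquad|J|\le Cr^{1/4}\sqrt n,\\
|\Delta w|\le\Lambda\sqrt n|\Delta\omega|,\qquad|\nabla w|\le\Lambda r,\qquad|\Delta\nabla w|\le\Lambda|\Delta\omega| .
\end{gathered}
\end{equation}
Let $L=\Theta(\tilde v)+\Theta'(\tilde v')-2\ln(ZZ')$. For $\zeta\in\{z,z',g\}$ and a vector field $V$ that may depend on $\omega$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\bD[\Delta V\cdot\Delta\nabla_\zeta\cH]=\bE\big[\zeta\cdot V-\mathrm{div}_\zeta V-V\cdot(\langle\nabla_\zeta\cH\rangle+\nabla_\zeta L)\big].
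\end{equation}

\subsection{Estimates that are uniform in the temperature}

Write $c(w)=k|w|^2+g\cdot w$ for the coupling, and $w_{il}$ for the value of $w$ at $(v_i,v'_l)$.

\begin{lemma}[exchange]\label{lem:ex}
One has
\begin{equation}\label{eq:ex}
\langle c(w_{11})+c(w_{22})-c(w_{12})-c(w_{21})\rangle\ge0 .
\end{equation}
Moreover, $\bE|w^\circ|^2\le C\cN$ if $w^\circ=w_{12}$, or if $w^\circ$ is obtained from $w$ by replacing $\tilde v$, $\tilde v'$, or both, by fresh independent samples.
\end{lemma}

\begin{proof}
The left side of (\ref{eq:ex}), multiplied by $b$, is the relative entropy of the law of $(\omega_1,\omega_2)$ with respect to its image under the swap $v_1'\leftrightarrow v_2'$. This proves (\ref{eq:ex}), and so $\bE c(w_{12})\le\bE c(w)$.

For fresh samples, let $X^\circ$ be the new value of $X$. Jensen's inequality gives $e^{X^\circ}\ge e^X(1+\langle c(w^\circ)-c(w)\rangle)$. Since $e^{X^\circ}$ and $e^X$ have the same average over the samples, again $\bE c(w^\circ)\le\bE c(w)$. In both cases we conclude with $|w^\circ|^2\le2c(w^\circ)+|g|^2$.
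\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\Gamma^2=|\Delta w|^2+r^{-1/2}M_*^2|\Delta\omega|^2$. Then $\cN\le C\,\bE(1+|w|^2)$ and $\bD\Gamma^2\le C\cN$.
\end{lemma}

\begin{proof}
Take $\zeta=g$ in (\ref{eq:ibp}). The field $V=g$ gives $\bE|g|^2=\bE(24+g\cdot w)$, which proves the first claim. The field $V=w$ gives $\bD|\Delta w|^2\le C\cN$.

Next let $U=\nabla_z\cH/\sqrt n=\psi_1v+J\cdot\nabla_zw/\sqrt n$, and define $U'$ in the same way. By (\ref{eq:size}) and $|\psi_1|\ge1$, we have $|U|\le Kr$ and $|\Delta\omega|\le C(|\Delta U|+|\Delta U'|)$. Take $\zeta=z$ and $V=M^2U/\sqrt n$. Each term on the right of (\ref{eq:ibp}) is then at most $\Lambda r\cN$ in absolute value. On the left,
\[
\Delta(M^2U)\cdot\Delta U=\overline{M^2}\,|\Delta U|^2+\Delta(M^2)\,\bar U\cdot\Delta U\ge\tfrac18M_*^2|\Delta U|^2-2|\bar U|^2|\Delta w|^2 .
\]
Adding the same estimate for $z'$ gives $\bD[M_*^2|\Delta\omega|^2]\le\Lambda r\cN$.
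\end{proof}

Only two coordinates of $w$ involve both $v$ and $v'$, namely $w^j=w^j(v,v')$ for $j=1,2$. For these, put
\[
A_j=w^j(\bar v,\Delta v'),\quad B_j=w^j(\Delta v,\bar v'),\quad D_j=w^j(\Delta v,\Delta v'),\quad R^2=\sum_{j=1}^2(A_j^2+B_j^2+D_j^2).
\]
Then $\Delta w^j=A_j+B_j$ and $w^j(\bar v,\bar v')=\bar w^j-D_j/4$. Lemma \ref{lem:gamma} controls only $A_j+B_j$. The exchange inequality will control the rest.

\begin{lemma}\label{lem:R}
One has $\bD R^2\le K\cN$. Moreover, if a scalar function $f$ satisfies $|f|\le M$, $|\nabla_zf|\le M$ and $|\Delta f|\le\Gamma$, then $|\bD[\bar fD_j]|\le K\cN$ for $j=1,2$.
\end{lemma}

\begin{proof}
Put $h=f/\psi_1$, so that $|h|\le M$ and $|\Delta h|\le K\Gamma$. Use (\ref{eq:ibp}) with $\zeta=z$ and $V=\sqrt\lambda\,hQ_jv'$.

On the right, $z\cdot V=h\,w^j(z/\sqrt n,v')$ is at most $M^2$ in absolute value, and $|\mathrm{div}_zV|\le\Lambda rM$. The products of $V$ with $\langle\nabla_z\Psi\rangle$ and $\nabla_zL$ are bounded by $KM$ times overlaps covered by Lemma \ref{lem:ex}. The product with $\langle J\cdot\nabla_zw\rangle$ is at most $\Lambda rM\langle M\rangle$. So the right side is $O(K\cN)$.

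On the left, (\ref{eq:size}) gives $|\Delta V|\le\Gamma$ and $|\Delta(J\cdot\nabla_zw)|\le\Gamma$. The remaining part is
\begin{align*}
\Delta V\cdot\Delta(\sqrt n\psi_1v)&=\bar\psi_1\bar hD_j+\bar\psi_1\Delta h\,B_j+\Delta\psi_1\bar hA_j+\Delta\psi_1\Delta h\,w^j(\bar v,\bar v')\\
&=\bar fD_j+O(K\Gamma R+K\Gamma^2).
\end{align*}
Therefore
\begin{equation}\label{eq:fD}
|\bD[\bar fD_j]|\le K\cN+K\,\bD[\Gamma R].
\end{equation}

Now expand the expression in (\ref{eq:ex}). The coordinates that involve at most one of $v,v'$ cancel, and what remains is exactly
\[
\sum_{j=1}^2\Big(\bar J_jD_j+k(\Delta w^j)^2-k\big(A_j^2+B_j^2+\tfrac12D_j^2\big)\Big),
\]
where $J_j$ is the coordinate of $J$ belonging to $w^j$. Apply (\ref{eq:ex}), Lemma \ref{lem:gamma}, and (\ref{eq:fD}) with $f=J_j/5$. This gives $\bD R^2\le K\cN+K\,\bD[\Gamma R]$. All the quantities are finite because $b<\infty$, so the Cauchy--Schwarz inequality yields $\bD R^2\le K\cN$. The second claim then follows from (\ref{eq:fD}).
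\end{proof}

\begin{lemma}\label{lem:der}
Uniformly in $b$ and $D$, one has $\Phi(1)\le(1+o(1))\Phi(0)$.
\end{lemma}

\begin{proof}
Gaussian interpolation gives $\Phi'(t)=-\bE|w|^2+T_1+T_2+T_3$, where
\begin{gather*}
T_1=\bE\sum_{i,l}\frac{\partial^2\cH}{\partial G_{il}\,\partial G'_{il}},\qquad
T_2=\bE\big[(\langle\nabla_G\cH\rangle+\nabla_GL)\cdot(\langle\nabla_{G'}\cH\rangle+\nabla_{G'}L)\big],\\
T_3=\bD[\Delta\nabla_G\cH\cdot\Delta\nabla_{G'}\cH].
\end{gather*}
The operator in $T_1$ sends $w^2(a,a')$ to $\frac{m-2}nw^1(a,a')$. Hence $|T_1|\le(C\alpha+\Lambda r^2)\cN$.

We have $\nabla_G\cH=2\psi_2(Gv)v^T+J\cdot\nabla_Gw$, and the gradient of $\Theta$ has the same form as the first term. So, up to numerical factors and to interchanging the two systems, the inner products in $T_2$ and $T_3$ are of three types:
\[
\text{(i)}\ \ \lambda^{-1}\psi_2\psi_2'\,w^1(v,v')\,w^2(v,v'),\qquad
\text{(ii)}\ \ \psi_2\,J_*\,\frac{Gv\cdot Ga}n\,w^1(v,a'),\qquad
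\text{(iii)}\ \ (J\cdot\nabla_Gw)\cdot(J\cdot\nabla_{G'}w).
\]
In (ii), $J_*$ is the coordinate of $J$ belonging to $w^2(a,a')$. In (i) and (ii), the displayed $v$ and $\psi_2$ come from one replica, and everything else comes from the other. Since $|Gv\cdot Ga|\le Crn$, Lemma \ref{lem:ex} gives $|T_2|\le(K/\lambda+\Lambda r)\cN$.

In $T_3$ we need the mixed difference of these products in the two replica indices. Encode the indices by signs $\varepsilon,\varepsilon'$, and expand each factor in the basis $1,\varepsilon,\varepsilon',\varepsilon\varepsilon'$. The mixed difference is four times the coefficient of $\varepsilon\varepsilon'$ in the product. In each contribution to this coefficient, either one factor supplies its $\varepsilon\varepsilon'$ part and the others supply their constant parts, or at least two factors supply nonconstant parts. The parts have the following sizes.
\[
\begin{array}{c|c|c|c}
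\text{factor}&\text{constant part}&\varepsilon\text{ and }\varepsilon'\text{ parts}&\varepsilon\varepsilon'\text{ part}\\\hline
\psi_2,\ \psi_2'&O(K)&O(K|\Delta\omega|)&0\\
J_*,\ \ w^1(v,a')\text{ with }a'\ne v'&O(M_*)&O(\Gamma)&0\\
Gv\cdot Ga/n&O(r)&O(|\Delta\omega|)&O(|\Delta\omega|^2)\\
w^j(v,v')&\bar w^j-D_j/4&O(R)&D_j/4
\end{array}
\]
Recall that $|\Delta\omega|\le4r$ and $M_*|\Delta\omega|\le r^{1/4}\Gamma$. For type (i), the mixed difference is
\[
\lambda^{-1}\big(\bar f_2D_1+\bar f_1D_2+O(K(\Gamma^2+R^2))\big),\qquad f_j=\psi_2\psi_2'w^j .
\]
For type (ii), it is
\[
1_{\{a'=v'\}}\,\bar fD_1+O(Kr^{1/4}(\Gamma^2+R^2)),\qquad f=\psi_2J_*\,Gv\cdot Ga/n .
\]
For type (iii), it is $O(\Lambda r^{1/2}\Gamma^2)$ by (\ref{eq:size}). The functions $f_j/K$ and $f/(Kr^{1/4})$ satisfy the hypotheses of Lemma \ref{lem:R}. Hence $|T_3|\le(K/\lambda+\Lambda r^{1/4})\cN$.

By Lemma \ref{lem:gamma}, we conclude that $\Phi'(t)\le-\bE|w|^2+o(1)\,\bE(1+|w|^2)\le o(1)\Phi(t)$.
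\end{proof}

\subsection{The independent end of the interpolation}

\begin{lemma}\label{lem:field}
Let $\zeta\in R^n$ be an independent standard Gaussian vector, and let $\mathcal C_1$ be the cutoff in $z$ and $G$. For every real $\mu$,
\[
E\big[\mathcal C_1Z^{-1}\exp\max_v(\Psi(v)+\mu\,\zeta\cdot v)\big]\le e^{Kr\mu^2}EF .
\]
\end{lemma}

\begin{proof}
Use the notation above for one system, with $\cH=\Psi+\mu\,\zeta\cdot v$. The derivative in $\mu^2$ of the smoothed left side is $\frac12(\bD|\Delta v|^2+\bE|\langle v\rangle|^2)$. Apply (\ref{eq:ibp}) in the variable $z$ with $V=\psi_1v/\sqrt n$. As in Lemma \ref{lem:gamma}, this gives $\bD|\Delta v|^2\le Kr\,\bE1$. The bound on the cutoff terms is uniform in $\mu\zeta$. Now integrate in $\mu^2$ and let $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $b\to\infty$. By Jensen's inequality in $g$ and Lemma \ref{lem:der}, the left side in the theorem is at most $(1+o(1))E_D[e^{\epsilon n\rho^2}\Phi(0)]$.

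The exponent now contains $25$ extra terms, namely $\epsilon n\rho^2$ and the $2w_i^2+g_iw_i$. By convexity of $\exp\max$, it is enough to prove the bound with only one of them present, multiplied by $25$. For the first term the bound follows from $Ee^{25\epsilon n\rho^2}\to1$.

For the others, write $e^{50w_i^2}=Ee^{10hw_i}$ with $h$ standard normal, and move this expectation outside the maximum. The extra term becomes $\mu W$, where $W=w_i/\sqrt\lambda$ and $\mu$ is centered normal with variance $C\lambda$. Since $Ee^{Kr\mu^2}\to1$, it suffices to prove the bound $e^{Kr\mu^2}EF\,EF'$ for each fixed $\mu$.

Substitute $Dv',Dz',G'D$ for $v',z',G'$. At $t=0$ the two systems are then independent of each other and of $D$. The quantity to be bounded is a convex function of the process $W$, and we replace $W$ by a Gaussian process in each of three cases.

\emph{Case 1: $W=\sqrt n\,a\cdot Da'$, and neither $z$ nor $z'$ occurs.} A random sign is dominated in the convex order by $\sqrt{\pi/2}$ times a standard normal. So $W$ can be replaced by $C\sqrt n\sum_i\gamma_ia_ia_i'$, with i.i.d. standard normals $\gamma_i$.

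\emph{Case 2: $W=Ga\cdot G'a'/\sqrt n$.} We may replace $G'$ by $OG'$, where $O$ is an independent Haar orthogonal matrix. By polar decomposition, $O$ is dominated in the convex order by $C\gamma/\sqrt m$, where $\gamma$ is a square standard Gaussian matrix. So $W$ can be replaced by $C\,Ga\cdot\gamma G'a'/\sqrt{nm}$.

\emph{Case 3: $W=z\cdot Da'$, or its mirror image.} Drop the cutoff of the first system. That system then enters only through the law of $z$ tilted by $F$. By (\ref{eq:T}), $\ln F$ is $K$-Lipschitz in each $z_i$. So, given the other coordinates, $|z_i|$ is stochastically smaller than $K(1+|\gamma_i|)$. Couple the coordinates one at a time and use the random signs in $D$. The contraction principle then lets us replace $W$ by $K\gamma\cdot a'$.

In every case, on the support of the remaining cutoffs, the new process has variance at most $Kr^2$ and increments of variance at most $K|\Delta\omega|^2$. By Theorem \ref{thm:sf}, it can be replaced by $K(\zeta\cdot v+\zeta'\cdot v'+r\zeta_0)$, with $\zeta,\zeta',\zeta_0$ independent and standard Gaussian. The expectation now factorizes, and Lemma \ref{lem:field} finishes the proof.
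\end{proof}

\section{Upper-bounding the ground state energy}\label{sec:two}

This section proves the following second moment bound.

\begin{lemma}\label{lem:second}
Let $I,I'\subset(0,\infty)$ be fixed compact intervals. The expected number of ordered pairs $(x,x')$ of distinct regular bottoms with levels in $I$ and $I'$ is at most $|I||I'|+o(1)$. For each fixed $\eta>0$, the pairs with $|x\cdot x'|>\eta$ contribute $o(1)$.
\end{lemma}

Distinct bottoms satisfy $|x\cdot x'|<1/2$. For $\sigma,\tau\in\Sigma$, put $\rho=\sigma\cdot\tau$, $S=H\sigma$, $S'=H\tau$, $s=|S|$, $s'=|S'|$ and $\hat\rho=S\cdot S'/(ss')$. If $|\rho|\le0.6$ and $s,s'\le Cu_0$, the density of $(S,S')$ with respect to a pair of independent standard Gaussian vectors is at most
\begin{equation}\label{eq:pair}
\exp(Cm\rho^2+C\kappa^2m\hat\rho^2).
\end{equation}
For such an independent pair, $\hat\rho$ is independent of $(s,s')$. For that pair and a uniform $\tau$, both $Ee^{\epsilon m\hat\rho^2}$ and $Ee^{\epsilon n\rho^2}$ are at most $(1-2\epsilon)^{-1/2}$.

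Counting all pairs of configurations with (\ref{eq:pair}) proves the second claim of Lemma \ref{lem:second}, because $(u/u_0)^m=e^{o(n)}$. It also proves the first claim in the sparse regime, where $(u/u_0)^m\to1$. From now on we assume the dense regime.

\subsection{Spreading each bottom over its valley}

Let $\Xi$ be an auxiliary $n\times n$ standard Gaussian matrix, and put $h(x)=-\xi(x)^2/\kappa+\sqrt n\,x^T\Xi x$. With $\beta$ from Lemma \ref{lem:first}, define
\[
\xi_*(\sigma)=\min_{B(\sigma,\delta)}\xi,\qquad
\pi(\sigma)=E_\Xi\frac{e^{h(\sigma)}}{\sum_{x\in B(\sigma,\delta)}e^{h(x)}},\qquad
\phi(s)=\exp\Big(-\beta(s-u)-\frac{(s-u)^2}{2\kappa^4}\Big),
\]
and
\[
Y(\sigma)=\phi(\xi_*(\sigma))\,\pi(\sigma)\,1\{|\xi(\sigma)-u|\le10r\sqrt n,\ \|H\|\le3\sqrt n\}.
\]
When $Y(\sigma)\ne0$, all energies in $B(\sigma,\delta)$ are $u+O(r\sqrt n)$. In that range $(\ln\phi)'=-(1+o(1))\beta$, so $\phi$ is decreasing.

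\begin{lemma}\label{lem:spread}
If $x$ is a steep bottom, then $\xi_*(\sigma)=\xi(x)$ for all $\sigma\in B(x,\delta/3)$, and $\sum_{\sigma\in B(x,\delta/3)}\pi(\sigma)\ge1-o(1)$. Moreover,
\[
2^{n-1}EY(\sigma)\le(1+o(1))\sqrt{2\pi}\,\kappa^2\,\nu(u).
\]
\end{lemma}

\begin{proof}
If $x$ is steep, then
\begin{equation}\label{eq:shell}
\sum_{x':\ \delta/3<d(x,x')\le2\delta}E_\Xi e^{h(x')-h(x)}\le\exp\Big(\frac{4\delta n}{\alpha^2}-\frac{m\delta}{100\kappa}+8\delta n\Big)\le e^{-\delta n/\sqrt\kappa}.
\end{equation}
For $\sigma\in B(x,\delta/3)$ we have $B(x,2\delta/3)\subset B(\sigma,\delta)\subset B(x,2\delta)$. With (\ref{eq:shell}), this gives the first statement.

For the second, group the $\sigma$ according to the point $x$ that attains $\xi_*(\sigma)$, and sum $\pi(\sigma)$ over each group. If $x$ is not steep, the sum is at most $e^{2\delta n/\alpha^2}$. If $x$ is steep, the $\sigma$ outside $B(x,\delta/3)$ contribute at most (\ref{eq:shell}). The other $\sigma$ contribute at most $1$, and they occur only if $x$ is a bottom. By Lemmas \ref{lem:steep} and \ref{lem:p}, the conditional mean of the sum given $\xi(x)=s$ is at most $(1+o(1))p(s)$. It remains to integrate $\phi\nu$, using Lemma \ref{lem:first}(d).
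\end{proof}

\subsection{Two valleys}

\begin{lemma}\label{lem:YY}
For fixed $\sigma$ and uniform $\tau$, one has $E[Y(\sigma)Y(\tau);\,|\rho|\le0.6]\le(1+o(1))(EY(\sigma))^2$.
\end{lemma}

\begin{proof}
Fix $s$ with $|s-u|\le10r\sqrt n$. For $x=q\sigma+v\in B(\sigma,\delta)$, put $\tilde\xi(v)^2=(qs+z\cdot v)^2+|Gv|^2$, where $G$ has $m-2$ rows, and
\[
\Psi(v)=\ln\phi(\tilde\xi(v)),\qquad\Theta(v)=-\frac{\tilde\xi(v)^2-s^2}\kappa+\sqrt n\,(x^T\Xi x-\sigma^T\Xi\sigma).
\]
When $|z|,\|G\|\le4\sqrt n$, the three arguments of $\psi$ and $\theta$ are $O(r)$. There the required bounds on the derivatives hold, and $|\psi_1|=(1+o(1))\beta/\sqrt n\to\infty$. Outside this range we smoothly cut off the nonlinear parts of $\psi$ and $\theta$. For each $\Xi$ we thus have a local system. Let $\mathcal F(s)$ be the mean of its $F$, including the average over $\Xi$.

\emph{One valley.} Given $\xi(\sigma)=s$, we can write $\xi(x)^2=\tilde\xi(v)^2+(z'\cdot v)^2$ with $z'$ independent of $(z,G)$. The last term can only increase $\pi(\sigma)$. At the maximizer of $\Psi$, it is at most $r$ with probability $1-o(1)$, and it then changes $\ln\phi$ by $O(Kr)$. Also $|\ln F(z,G)-\ln F(0,0)|\le Kr(n+|z|^2+\|G\|^2)$, so the region where $|z|$ or $\|G\|$ exceeds $1.5\sqrt n$ is negligible. Therefore
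\begin{equation}\label{eq:one}
E[Y(\sigma)\mid\xi(\sigma)=s]\ge(1-o(1))\mathcal F(s).
\end{equation}
By (\ref{eq:T}) and Jensen's inequality in $\Xi$, we also have the crude bound $Y(\sigma)\le e^{Krn}\mathcal F(s)$.

\emph{Two valleys.} Condition on $S$ and $S'$. Rotate the rows so that $S=se_1$ and $S'=s'(\hat\rho e_1+\sqrt{1-\hat\rho^2}\,e_2)$. Let $\Pi$ be the projection onto the span of $\sigma$ and $\tau$. Complete $H(I-\Pi)$ to a standard Gaussian matrix $\tilde H$, with $\tilde H\Pi$ independent of $H$. Let $z,z'$ be the first two rows of $\tilde H$, and let $G$ be the rest.

The event that $z\cdot\sigma$, $z\cdot\tau$, $z'\cdot\sigma$ and $z'\cdot\tau$ are all at most $\lambda^{1/4}$ in absolute value is independent of $H$ and has probability $1-o(1)$. We may therefore restrict to it. By the crude bound, we may also restrict to $\|\tilde H\|\le3\sqrt n$.

For $x=q\sigma+v\in B(\sigma,\delta)$,
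\[
Hx=qS+\tilde Hv+(\tau\cdot v)\,\zeta,\qquad\zeta=(H-\tilde H)\frac{\tau-\rho\sigma}{1-\rho^2}=S'-\tilde H\tau+O(\sqrt n|\rho|).
\]
Let $W=(\sqrt n\,\tau\cdot v,\ z'\cdot v,\ G\tau\cdot Gv/\sqrt n)$. Expanding the inner product gives
\[
|\zeta\cdot(qS+\tilde Hv)|\le C\sqrt n\,\big(|W|+\sqrt n|\rho|+\sqrt n|\hat\rho|+\lambda^{1/4}\big).
\]
Since $|qS+\tilde Hv|^2=\tilde\xi(v)^2+(z'\cdot v)^2$, it follows that
\begin{equation}\label{eq:err}
|\xi(x)^2-\tilde\xi(v)^2|\le C|W|\big(|W|+\sqrt n|\rho|+\sqrt n|\hat\rho|+\lambda^{1/4}\big)+Crn\hat\rho^2 .
\end{equation}
The same bound holds around $\tau$, with the two systems interchanged. There the last term accounts for replacing $\sqrt{1-\hat\rho^2}\,z'$ by $z'$.

The coordinates of $\sqrt\lambda\,W$ are coordinates of $w$. So (\ref{eq:err}) changes $\Psi(v)$ and $\Theta(v)$ by at most
\[
\mathrm{err}(v)=\lambda|W|^2+\lambda^{-1/3}(1+n\rho^2+n\hat\rho^2).
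\]
For the denominators, Jensen's inequality gives $(\sum_ve^{\Theta(v)-\mathrm{err}(v)})^{-1}\le Z^{-1}\tilde Ee^{\mathrm{err}(\tilde v)}$. The errors at $v,\tilde v,v',\tilde v'$ use disjoint sets of coordinates of $w$.

Write $\pi(\sigma)\pi(\tau)$ with two independent copies of $\Xi$, conjugating the second by $D$. Integrate over $\hat\rho$ using (\ref{eq:pair}). This leaves a factor $(1+o(1))e^{\epsilon n\rho^2}$ with $\epsilon=o(1)$. By Theorem \ref{thm:comp}, the expectation in the lemma is at most $(1+o(1))(\int\chi\mathcal F)^2$, where the integral is over $|s-u|\le10r\sqrt n$. We conclude with (\ref{eq:one}).
\end{proof}

The weight $\phi$ localizes the energy to a window of width $\kappa^2$, whereas the spacing of the bottoms is of order $1/\beta\ll\kappa^2$. The next lemma bridges the two scales. It is the reason for the noise $\Xi$.

\begin{lemma}\label{lem:local}
Let $\hat I,\hat I'$ be the intervals of energies whose levels lie in $I,I'$. Let $\mathcal A$ be the event that $\xi_*(\sigma)\in\hat I$, $\xi_*(\tau)\in\hat I'$ and $\|H\|\le2\sqrt n$. Uniformly in $|\rho|\le0.6$,
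\[
E[Y(\sigma)Y(\tau);\mathcal A]\le(1+o(1))\,\frac{|\hat I||\hat I'|}{2\pi\kappa^4}\,E[Y(\sigma)Y(\tau)].
\]
\end{lemma}

\begin{proof}
Condition on $H(I-\Pi)$, which we may assume has norm at most $2\sqrt n$, and on the directions of $S$ and $S'$. Then $H$ is an affine function of $(s,s')$, and $\|H\|\le3\sqrt n$ on the square $|s-u|,|s'-u|\le10r\sqrt n$.

On this square, for $x\in B(\sigma,\delta)$, the function $\xi(x)$ has gradient $(1,0)+O(Kr)$ and Hessian $O(1/u)$. The analogous statement holds around $\tau$. So $(s,s')\mapsto(\xi_*(\sigma),\xi_*(\tau))$ is the identity plus an $o(1)$-Lipschitz map, and the section of $\mathcal A$ has area at most $(1+o(1))|\hat I||\hat I'|$. This section lies in the smaller square $|s-u|,|s'-u|\le3r\sqrt n$.

Let $f$ be $Y(\sigma)Y(\tau)$ times the conditional density of $(s,s')$. We claim that for each point $a$ of the section there is a vector $\ell$ such that
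\begin{equation}\label{eq:semi}
\ln f(a+t)\ge\ln f(a)+\ell\cdot t-(1+o(1))\frac{|t|^2}{2\kappa^4},\qquad|t|\le1 .
\end{equation}
We check the three kinds of factors. First, the logarithm of the density has Hessian $O(\kappa^{-2})$. Second, bound $\xi_*$ from above by the energy of its minimizer at $a$. Since $\phi$ is decreasing, $\beta/u=O(\kappa^{-2})$ and $u\to\infty$, the two factors $\phi$ produce the quadratic term in (\ref{eq:semi}).

Third, $\pi(\sigma)$ is the mean of a nonnegative function of $\Xi-H^TH/(\kappa\sqrt n)$. The part of $H^TH$ that is quadratic in $t$ changes each $h(x)$ by $O(|t|^2/\kappa)$. The linear part shifts $\Xi$ by a matrix of Frobenius norm $O(|t|/\kappa)$. By the Gaussian shift formula and Jensen's inequality, $\ln\pi(\sigma)$ is at least its value at $a$, plus a linear term, minus $C|t|^2/\kappa^2$. The same holds for $\pi(\tau)$. This proves (\ref{eq:semi}).

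Integrate (\ref{eq:semi}) over the unit disc. By symmetry, the linear term can only increase the integral, so $\int f\ge(1-o(1))2\pi\kappa^4f(a)$. Together with the bound on the area, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second} in the dense regime]
Give each pair of bottoms the weight $\phi(\xi(x))\phi(\xi(x'))$. By Lemma \ref{lem:spread}, the total weight is at most
\[
\frac{1+o(1)}4\sum_{\sigma,\tau:\ |\rho|\le0.6}Y(\sigma)Y(\tau)1_{\mathcal A}.
\]
By Lemmas \ref{lem:local}, \ref{lem:YY} and \ref{lem:spread}, its mean is at most $(1+o(1))\nu(u)^2|\hat I||\hat I'|$. Now $\nu(u)|\hat I|\to\int_Idy/y$, and at level $y$ we have $\phi=(1+o(1))/y$. Splitting $I$ and $I'$ into short intervals removes the weights.
\end{proof}

\section{The limit law}\label{sec:law}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Along a subsequence, $m$ is constant or tends to infinity. Fix $A>0$ and let $H^\circ=\sqrt{1-\vartheta}\,H+\sqrt\vartheta\,H'$, where $H'$ is an independent copy of $H$. We take $\vartheta=Au^2$ if $m$ is constant, and $\vartheta=Au^2/m^2$ otherwise. Since $H^\circ$ has the law of $H$, it suffices to study the bottoms of $H^\circ$.

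Given $H$, a configuration of level $y$ has a level under $H^\circ$ that converges in law to
\[
y^\circ=|y^{1/m}e_1+\sqrt A\,\gamma|^m\quad(m\text{ constant}),\qquad y^\circ=y\,e^{\sqrt A\,\gamma+A/2}\quad(m\to\infty).
\]
Here $\gamma$ is standard Gaussian in $R^m$ or in $R$, respectively. Both kernels preserve Lebesgue measure. Fix a finite union $B$ of bounded intervals, and let $q(y)=P(y^\circ\in B)$. Then $q$ is continuous on $(0,\infty)$ and $\int q=|B|$. As $A\to\infty$, $q\to0$ uniformly outside any neighborhood of $0$, so $\int q^2\to0$.

Let the \emph{parents} be the regular bottoms of $H$ with levels $y_j\in[1/N,N]$, and let the \emph{candidates} be their levels under $H^\circ$. By Lemmas \ref{lem:first} and \ref{lem:second}, the number of parents is bounded in $L^2$, and their pairwise overlaps tend to $0$ in probability. Given $H$, the candidates are therefore asymptotically independent, and
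\[
P(\text{no candidate lies in }B)=E\prod_j(1-q(y_j))+o(1).
\]
By the same lemmas, $\sum_jq(y_j)$ has mean $\int_{1/N}^Nq+o(1)$ and variance at most $\int q^2+o(1)$. The product differs from $\exp(-\sum_jq(y_j))$ by at most $\sum_jq(y_j)^2$. So the probability tends to $e^{-|B|}$ if we let $\alpha\to0$, then $N\to\infty$, and then $A\to\infty$.

It remains to compare the candidates with the bottoms of $H^\circ$. Fix $y$ and apply Lemma \ref{lem:first}(c) to $H^\circ$. With probability $1-o(1)$, each parent whose candidate is at most $y$ is within distance $\delta/3$ of a bottom of $H^\circ$ of level at most $y$. Different parents give different bottoms. So the number of bottoms of $H^\circ$ with level in $[0,y]$ is at least the number of candidates there. In the limit above, both numbers have mean $y$, and hence they are equal with probability tending to one. Applying this at the endpoints of $B$ shows that $P(\text{no bottom has its level in }B)\to e^{-|B|}$. Lemma \ref{lem:first}(a) and Theorem \ref{thm:kal} complete the proof.

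\emph{Part 2} follows from Lemma \ref{lem:first}(b), together with Lemma \ref{lem:steep} in the sparse regime and Lemma \ref{lem:p} in the dense one.

\emph{Part 3.} If $m\le(\ln4-\epsilon)n/\ln\ln n$, we are in the sparse regime. Then $p(u)\to1$, and with probability $1-o(1)$ every configuration of bounded level is a bottom.

If $m\ge(\ln4+\epsilon)n/\ln\ln n$, then $\kappa^{-2}=o(\ln n)$ and we are in the dense regime. Take $x=(1,\dots,1)/\sqrt n$ and $s=u$, and keep only the single flips in (\ref{eq:K}). With probability $1-o(1)$, all of them satisfy $c_v\le|Gv|^2/u\le8m/(nu)$. So $z\in\cK$ requires
\[
\max_iz_i-\frac1n\sum_iz_i\le\frac{4m}{u\sqrt n}=o(\sqrt{\ln n}).
\]
Hence $p(u)\to0$. In both cases Lemma \ref{lem:first}(b) gives the claim about $u/u_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:main} holds along every sequence with $m/n\to0$, and the limit law is continuous. So there is $\alpha_0$ such that $\sup_y|P((\xi_n/u)^m>y)-e^{-y}|\le\epsilon$ whenever $1\le m\le\alpha_0n$. Now take $y=(1+2t/m)^{m/2}$, which tends to $e^t$. The statement about the width follows from $u\asymp\kappa\sqrt m$.
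\end{proof}

\section{Conclusion}\label{sec:conc}

We found the limit law of the ground state energy of the Gaussian negative Hopfield form for every $m=o(n)$. We also located the point, $m=(\ln4)n/\ln\ln n$, at which the centering of the random energy model stops being correct. Beyond that point the soft spins move the centering but leave the law unchanged.

At a fixed small load, Corollary \ref{cor} has an error that vanishes with $\alpha$ and not with $n$. We have proved neither an exact limit law nor full tightness there. We expect a Gumbel variable with an independent Gaussian shift of variance $O(\alpha)$, similar to the one in \cite{SS}. Our arguments use rotation invariance, and they do not cover Bernoulli patterns.

Theorem \ref{thm:comp} uses nothing about the structure of the optimizers inside a valley. It may therefore be useful for other discrete models whose deepest valleys are narrow and far apart.

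\end{document}
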